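# Learning with Finite Memory in Finite Time: A Memory–Sample Law and Horizon-Free Sensitivity of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellman and Cover showed that a learner with a fixed update rule needs $\Theta(1/\varepsilon)$ memory states to tell a coin of bias $\varepsilon$ from one of bias $-\varepsilon$ in the limit of infinitely many samples. The finite-sample version, in which the learner answers after exactly $t$ samples, has been studied since the 1970s. We determine its memory requirement at every sample size, up to a factor $O(\log(1/\varepsilon))$. Once $t\ge C/\varepsilon^2$, the number of states is
$$\max\Big\{\frac1{t\varepsilon^3},\ \big(\varepsilon^2\log(e+t\varepsilon^3)\big)^{-1/3},\ \varepsilon^{-1/2}\Big\},$$
and this is sharp up to constants for $t\le\varepsilon^{-7/3}$. Polynomially many samples therefore bring the memory down to $\varepsilon^{-2/3+o(1)}$ states. Exponentially many bring it to $\varepsilon^{-1/2+o(1)}$, half the Hellman–Cover memory in bits, and no sample size does better. Our learners keep a count in the offset between their internal cycle and the elapsed time. The lower bound comes from a perturbation theorem for arbitrary Markov chains. A relative change of size $\varepsilon$ in the transition probabilities of an $n$-state chain moves its law by $O(\varepsilon n^2\log n)$ in total variation at every horizon, and the exponent two is optimal.

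## 1 Introduction

A streaming learner compresses its past into a bounded state and applies one update rule to every sample. The basic task for such a learner is to decide the direction of a weak signal. Let the samples be independent signs with mean $\theta\in\{\varepsilon,-\varepsilon\}$. A learner with $n$ states updates by a stochastic matrix $P^+$ or $P^-$ according to the sign it reads. The probability that it answers "$+$" after $t$ samples is
$$f(\theta)=xP_\theta^{\,t}w,\qquad P_\theta=\tfrac{1+\theta}2P^++\tfrac{1-\theta}2P^-,\tag{1}$$
where $x$ is the initial law and $w\in[0,1]^n$ is the decision rule.

Hellman and Cover (1970) solved the limiting problem. The infimum of the long-run error over $n$-state learners is $1/\big(1+(\frac{1+\varepsilon}{1-\varepsilon})^{n-1}\big)$, so constant error takes $\Theta(1/\varepsilon)$ states. Flower and Hellman (1972) and Cover, Freedman and Hellman (1976) took up the problem at a finite sample size. The latter showed that a time-invariant learner can use knowledge of the sample size to beat the limiting optimum, but they described the optimal such learner only in part. We ask how many states are needed when the answer is due after $t$ samples.

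To our knowledge, this number has been unknown even up to polynomial factors. A random-walk counter uses $O(1/\varepsilon)$ states. The Hellman–Cover lower bound concerns stationary laws and does not apply at a fixed time. Lower bounds for branching programs do apply, but they allow the update to change at every step, and they give no polynomial bound once $t$ is polynomially larger than $\varepsilon^{-3}$. A solution has to use time invariance without passing to the stationary limit.

**Contributions.**

1. We determine the memory requirement for all $\varepsilon$ and $t$ up to one logarithmic factor, and up to constants for $t\le\varepsilon^{-7/3}$ (Theorem 2, Corollary 3).
2. We construct learners that use polynomially fewer than $1/\varepsilon$ states (Theorem 5). At a suitable sample size, a deterministic automaton with $O(\varepsilon^{-1/2})$ states suffices (Proposition 4).
3. We bound the sensitivity of every $n$-state Markov chain at every horizon, with no assumption of reversibility, aperiodicity or mixing (Theorem 7, Corollary 8).
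4. The main tool is an inequality for the characteristic function of a return time whose constant is controlled by the number of states (Lemma 9).

**Scope.** We use the time-invariant model of Hellman and Cover. Randomization is free, memory is the number of states, and the learner may be designed for the given $\varepsilon$ and $t$. Constants are not optimized. We do not close the logarithmic gap, which Section 6 lists among the open problems.

### 1.1 Related work

**Inference with finite memory.** Cover (1969) showed that a constant number of states suffices in the limit if the update may depend on time. The time-invariant theory covers testing (Hellman and Cover, 1970) and estimation (Leighton and Rivest, 1986), and Berg, Ordentlich and Shayevitz (2024) survey it. The closest work is that of Cover, Freedman and Hellman (1976), to whom the observation that a known sample size can help is due. We determine how much it helps.

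**The coin problem.** With time-varying updates, our task is the coin problem for read-once branching programs (Brody and Verbin, 2010; Braverman, Garg and Woodruff, 2020). Braverman, Garg and Zamir (2021) located the transition between logarithmic and polynomial width at $\varepsilon=t^{-1/3}$. Proposition 6 is a bound of that type, and we claim no novelty for its exponent. Its proof uses a weighted form of the pairwise-distance potential of Braverman, Rao, Raz and Yehudayoff (2014). Theorem 7 fails for time-varying programs.

**Perturbation of Markov chains.** A relative perturbation of size $\varepsilon$ changes the stationary law of an $n$-state chain by $O(n\varepsilon)$ (O'Cinneide, 1993). Lahiri and Ganguli (2013) obtained a bound linear in $n$ for the integrated response of a finite-state synapse. Horizon-free reinforcement learning uses related bounds for cumulative rewards (Li, Wang and Yang, 2021; Zhang, Ji and Du, 2022). All these quantities sum or average over time. For the law at a single time, we show that the exponent of $n$ is two.

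**Resolvents and stochastic spectra.** Fractions with denominator at most $n$ govern the eigenvalues of $n\times n$ stochastic matrices (Karpelevich, 1951). Rational approximation plays a similar role in Lemma 9. To pass from a resolvent to a matrix power, we use the argument of LeVeque and Trefethen (1984) for the Kreiss matrix theorem, with the lemma of Spijker (1991).

**Organization.** Section 2 defines the model and Section 3 states the memory–sample law. Section 4 gives the learners and Section 5 the sensitivity bounds. Appendix A contains all proofs, and Appendix B extends the lower bound to general hypotheses.

## 2 Finite-State Learners

We define the learning problem together with the matrix quantity that controls it.

**Notation.** The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown. For a probability vector $\pi$, put $\|v\|_\pi=\sum_i\pi_i|v_i|$. We write $X_s$ for the state of a Markov chain at time $s$, and $\mathbb E_i$ for expectation given $X_0=i$.

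**Assumption 1 (Relative perturbation).** The $n\times n$ matrix $P$ is stochastic. The real matrix $\Delta$ has zero row sums and satisfies $|\Delta_{ij}|\le P_{ij}$.

**Definition 1 (Memory and sensitivity).** A learner $(P^+,P^-,x,w)$ *succeeds at $(\varepsilon,t)$* if the function (1) satisfies $f(\varepsilon)\ge2/3$ and $f(-\varepsilon)\le1/3$. Let $\mathrm{Mem}(\varepsilon,t)$ be the least number of states of such a learner. Let
$$\mathrm{Sens}(n,t)=\sup\left|\frac{d}{d\theta}\,x(P+\theta\Delta)^tw\Big|_{\theta=0}\right|,$$
where the supremum is over $(P,\Delta)$ satisfying Assumption 1, probability vectors $x$, and $w\in[0,1]^n$.

A learner gives such a pair through $P=(P^++P^-)/2$ and $\Delta=(P^+-P^-)/2$. For $|\theta|\le1/2$, the pair $(P+\theta\Delta,\Delta/2)$ also satisfies Assumption 1, so
$$|f'(\theta)|\le2\,\mathrm{Sens}(n,t).\tag{2}$$
Success with $\varepsilon\le1/2$ therefore requires
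$$\mathrm{Sens}(n,t)\ge\frac1{12\varepsilon}.\tag{3}$$
Finally, define
$$\Lambda=\log(e+t\varepsilon^3),\qquad \Psi(\varepsilon,t)=\max\Big\{\frac1{t\varepsilon^3},\ (\varepsilon^2\Lambda)^{-1/3},\ \varepsilon^{-1/2}\Big\}.$$

## 3 A Memory–Sample Law

No test succeeds with $t<c\varepsilon^{-2}$ samples, whatever its memory. Above this statistical threshold, the memory follows $\Psi$.

**Theorem 2 (Memory at every sample size).** *For $0<\varepsilon\le1/2$ and every integer $t\ge C\varepsilon^{-2}$,*
$$c\max\Big\{\frac1{t\varepsilon^3},\ \frac{\Psi(\varepsilon,t)}{\log(1/\varepsilon)},\ \frac1{\sqrt{\varepsilon\log(1/\varepsilon)}}\Big\}\ \le\ \mathrm{Mem}(\varepsilon,t)\ \le\ C\,\Psi(\varepsilon,t).$$

*Proof sketch.* The upper bound tunes the three parameters of Theorem 5. The lower bound combines (3) with Proposition 6 and Theorem 7. The details are in Appendix A. ∎

Evaluating $\Psi$ gives the following regimes.

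**Corollary 3 (Scaling regimes).** *As $\varepsilon\to0$, the memory is as follows.*

| Sample size | $\mathrm{Mem}(\varepsilon,t)$ |
|---|---|
| $C\varepsilon^{-2}\le t\le\varepsilon^{-7/3}$ | $\Theta\big(1/(t\varepsilon^3)\big)$ |
| $\varepsilon^{-7/3}\le t\le\exp(\varepsilon^{-o(1)})$ | $\varepsilon^{-2/3+o(1)}$ |
| $t=\lceil\exp(\varepsilon^{-a})\rceil$ with $0<a\le1/2$ | $\varepsilon^{-(2-a)/3+o(1)}$ |
| $t\ge\exp(\varepsilon^{-1/2})$ | between $c\,(\varepsilon\log\frac1\varepsilon)^{-1/2}$ and $C\varepsilon^{-1/2}$ |

The Hellman–Cover order $1/\varepsilon$ is thus the finite-sample answer only at $t\asymp\varepsilon^{-2}$. It is not recovered as $t$ grows, because optimizing the learner and letting $t\to\infty$ do not commute. The learners below hold their evidence in a transient that is timed to be visible at $t$.

## 4 Storing a Count in Elapsed Time

The simplest construction already reaches the smallest exponent. The *skip automaton* reads its input in blocks of $p$ samples and discards one sample after each block consisting entirely of plus signs. It needs $2p$ states to track its position in the block, whether a minus sign has occurred, and the discard step.

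**Proposition 4 (A deterministic learner).** *Let $0<\varepsilon\le10^{-4}$ and $p=\lceil68\,\varepsilon^{-1/2}\rceil$. For some $t$ and some $\{0,1\}$-valued decision rule, the skip automaton succeeds at $(\varepsilon,t)$.*

*Proof sketch.* Each discard shifts the block boundaries by one step. The position in the block at time $t$ therefore reveals the number of discards modulo $p$. The two hypotheses give discard rates whose relative difference is of order $p\varepsilon$. After about $1/\varepsilon$ discards, the two counts differ by a constant fraction of $p$, while each fluctuates by about $\varepsilon^{-1/2}$. ∎

A counter modulo $p$ would ordinarily multiply the number of states by $p$. Here it costs one extra state, because it is read only once, at a known time. The skip automaton needs exponentially many samples, and the next construction covers all sample sizes.

### 4.1 A sensor coupled to a clock

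Fix integers $p,k,m\ge1$ and a duration $D$. The learner reads blocks of $p$ samples and repeats the following cycle.

1. **Sensor.** Start a walk at $0$. Move it up after an all-plus block and down after an all-minus block. Stop when it reaches $\pm k$.
2. **Delay.** If the walk stopped at $-k$, wait a geometric number of blocks with mean total duration $D$.
3. **Clock.** Perform $m$ successive waits, each a geometric number of blocks with mean total duration $D/\sqrt m$.
4. **Skip.** Discard one sample.

Geometric variables take values in $\{1,2,\dots\}$ and use the learner's own randomness. The state determines the position in the clock, and together with $t$ it determines the number of completed cycles modulo $p$.

**Theorem 5 (Clocked learners).** *Let $K=2\cdot10^6$ and $0<\varepsilon\le1/2$. Suppose that*
$$m\le k,\qquad kp\varepsilon\le1,\qquad kp^2\sqrt m\,\varepsilon\ge K,\qquad t\ge\frac{2p2^pkm}{\varepsilon}.\tag{4}$$
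*For a suitable $D$ and decision rule, this learner succeeds at $(\varepsilon,t)$ with at most $7pk$ states.*

*Proof sketch.* The sensor amplifies the bias to order $kp\varepsilon$. The phase, measured in cycles modulo $p$, stays coherent for about $p^2m$ cycles. Accumulating the sensor's output over these cycles gains a further factor $p\sqrt m$. ∎

With $k=m$ and $n\asymp pk$, the detectable bias is of order $1/(n^{3/2}\sqrt p)$. The block length is limited by both the memory and the sample size, so $p\lesssim\min\{n,\log t\}$. The same expression appears in the converse.

## 5 Sensitivity at a Finite Horizon

We start with a bound that does not use time invariance.

**Proposition 6 (Short horizons).** *For all $n,t\ge1$,*
$$\mathrm{Sens}(n,t)\le\tfrac12\min\{\sqrt t,\ (nt)^{1/3}\}.$$

For longer horizons, time invariance stops the growth in $t$.

**Theorem 7 (Long horizons).** *For $n\ge2$ and $t\ge1$,*
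$$\mathrm{Sens}(n,t)\le C\,n^{3/2}\sqrt{\min\{n,\log(nt)\}}\ \log n.$$

*Proof sketch.* Proposition 10 below controls the resolvent of $P+\theta\Delta$ for small complex $\theta$. Spijker's lemma then gives $|f(\theta)|=O(n^2)$ on a complex disk. On the real diameter of that disk we have $|f|\le1$. Combining the two bounds costs only a factor $\log n$ in the derivative. ∎

**Corollary 8 (Horizon-free perturbation).** *Let $P,P'$ be stochastic matrices on $n\ge2$ states with $|P'_{ij}-P_{ij}|\le\varepsilon P_{ij}$, where $0<\varepsilon\le1/2$. For every initial law $x$,*
$$\sup_{t\ge0}\|xP'^{\,t}-xP^t\|_{\mathrm{TV}}\le C\varepsilon n^2\log n.$$
*The factor $n^2\log n$ cannot be replaced by any function that is $o(n^2)$.*

### 5.1 The response at one frequency

Let $\tau$ be a return time and $|\xi|=1$. The quantity $|1-\mathbb E\xi^\tau|$ can be much smaller than $\mathbb E|1-\xi^\tau|$, because phase errors of opposite signs cancel. The next lemma limits this cancellation in a finite chain.

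**Lemma 9 (Return phases).** *Let $P$ be irreducible on $n$ states and let $\xi\in\mathbb C$ have modulus one. There is an integer $1\le b\le4n$ such that, for every state $i$,*
$$\mathbb E_i|1-\xi^T|\le C\sqrt{bn}\ |1-\mathbb E_i\xi^\tau|,$$
*where $\tau=\min\{s\ge1:X_s=i\}$ and $T=\min\{s\ge b:X_s=i\}$.*

*Proof sketch.* Approximate $\xi$ by a root of unity of order $p$, and take $b=\lceil p/2\rceil$. Short excursions with small phase errors all err in the same direction, so they cannot cancel each other. A long excursion must revisit states, and these revisits force the martingale that predicts $\xi^\tau$ to move. The variance of that martingale then limits the probability of a long excursion. ∎

**Proposition 10 (Frequency response).** *Let $P$ be irreducible on $n$ states with stationary law $\pi$. Let $|\xi|=1$, $u\in\mathbb C^n$, and $v=u-\xi Pu\ne0$. Then*
$$\sum_{i,j}\pi_iP_{ij}\,|u_j-(Pu)_i|\le Cn^{3/2}\sqrt{\min\Big\{n,\ \log\Big(1+\frac{\|u\|_\infty}{\|v\|_\pi}\Big)\Big\}}\ \|v\|_\pi.$$

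*Proof sketch.* Lemma 9 bounds the displacement of an associated martingale over $b$ steps by $Cn\sqrt{bn}\,\|v\|_\pi$. A single step is smaller by a factor $\sqrt b$, up to the square root of the logarithm. This cancels the dependence on $b$. ∎

## 6 Discussion

A deadline is a resource for a finite-state learner, even though its update rule cannot read the time. The stationary law of an $n$-state learner resolves a bias of order $1/n$. A clock made of random waits improves this to $n^{-3/2}$, and exact periodicity improves it to $n^{-2}$. Proposition 6 and Theorem 7 show that no other mechanism gains more than a logarithmic factor in memory, at any sample size.

We leave three problems open. First, the factor $\log n$ in Theorem 7 enters only when we pass from complex to real perturbations, and we expect that it can be removed. This would give $\min_t\mathrm{Mem}(\varepsilon,t)=\Theta(\varepsilon^{-1/2})$. Second, we treat constant error probability, and the optimal finite-sample error exponent is not determined here. Third, our learners identify the bias only modulo a period, which is enough for two hypotheses. It would be interesting to know how much a deadline helps in the estimation problem of Leighton and Rivest.

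## Appendix A. Proofs

Besides standard martingale and Markov chain facts, we use three classical results.

- **Dirichlet's theorem.** For real $\alpha$ and an integer $Q\ge1$, there are coprime integers $a,p$ with $1\le p\le Q$ and $|\alpha-a/p|\le1/(pQ)$.
- **Spijker's lemma.** Let $g$ be a quotient of polynomials of degree at most $n$ with no pole on a circle. On that circle, $\oint|g'(z)|\,|dz|\le2\pi n\max|g|$.
- **Bernstein's inequality.** A polynomial $q$ of degree at most $d$ satisfies $|q'(0)|\le d\max_{[-1,1]}|q|$.

The first auxiliary lemma serves both constructions.

**Lemma 11 (Counting).** *Let $0=S_0<S_1<\cdots$ be integer-valued random times and $J(t)=\max\{j:S_j\le t\}$. Let $h,r>0$. Suppose that $|\mathbb ES_j-jh|\le a$ and $\operatorname{Var}S_j\le\sigma^2$ for all $j\le t/h+r+1$, and that $h+a\le rh/2$. Then*
$$\Pr\big(|J(t)-t/h|\ge r\big)\le\frac{8\sigma^2}{r^2h^2}.$$

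*Proof.* If $J(t)\ge t/h+r$, then $S_j\le t$ for $j=\lceil t/h+r\rceil$, whereas $\mathbb ES_j\ge t+rh-a$. If $J(t)\le t/h-r$, then $S_j>t$ for $j=\lfloor t/h-r\rfloor+1$, whereas $\mathbb ES_j\le t-rh+h+a$. Each event requires a deviation of at least $rh/2$. Apply Chebyshev's inequality to both. ∎

The second is a signed version of the entropy bound on martingale variation (Neyman, 2013).

**Lemma 12 (Variation).** *Let $M_0=0,M_1,\dots,M_b$ be a real martingale with $|M_b|\le\Gamma$ and $\mathbb E|M_b|\le B$, where $B>0$. Then*
$$\sum_{s=1}^b\mathbb E|M_s-M_{s-1}|\le B\sqrt{6b\log(1+\Gamma/B)}.$$

*Proof.* Put $\varphi(y)=(B+|y|)\log(1+|y|/B)-|y|$. Then $\varphi''(y)=1/(B+|y|)$ and $0\le\varphi(y)\le|y|\log(1+|y|/B)$. Taylor's theorem and the martingale property give
$$\sum_{s=1}^b\mathbb E\frac{(M_s-M_{s-1})^2}{B+|M_{s-1}|+|M_s|}\le2\,\mathbb E\varphi(M_b)\le2B\log(1+\Gamma/B).$$
Each denominator has expectation at most $3B$. The Cauchy–Schwarz inequality completes the proof. ∎

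### Proof of Theorem 2

Theorem 2 bounds $\mathrm{Mem}(\varepsilon,t)$ on both sides. We deduce it from Theorem 5, Proposition 6 and Theorem 7, which are proved below.

*Lower bound.* Suppose that an $n$-state learner succeeds, so $n\ge2$. Inequality (3) and Proposition 6 give $nt\ge c\varepsilon^{-3}$.

For the other two terms we may assume $n\le1/\varepsilon$, since $\Psi\le1/\varepsilon$ when $t\ge\varepsilon^{-2}$. Then $\log n\le\log(1/\varepsilon)$ and
$$\log(nt)\le\Lambda+4\log(1/\varepsilon)\le C\Lambda\log(1/\varepsilon).$$
Inequality (3) and Theorem 7 now give
$$n^2\log(1/\varepsilon)\ge c/\varepsilon,\qquad n^3\Lambda\log^3(1/\varepsilon)\ge c/\varepsilon^2.$$
Together with $nt\ge c\varepsilon^{-3}$, these imply the stated lower bound.

*Upper bound.* First let $\varepsilon\le\varepsilon_0$, a sufficiently small absolute constant. We verify (4) in two cases.

Suppose that $t\le\varepsilon^{-3}$. Take
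$$p=1,\qquad k=\Big\lceil8K^2\max\Big\{\varepsilon^{-2/3},\frac1{t\varepsilon^3}\Big\}\Big\rceil,\qquad m=\Big\lceil\Big(\frac K{k\varepsilon}\Big)^2\Big\rceil.$$
The third condition holds by construction. We have $k\varepsilon\le1$ because $\varepsilon\le\varepsilon_0$ and $t\ge C\varepsilon^{-2}$. Hence $m\le2K^2/(k\varepsilon)^2\le k$, and
$$4km/\varepsilon\le8K^2/(k\varepsilon^3)\le t.$$
Since $\Lambda\le2$, the number of states is at most $7k\le C\Psi$.

Suppose that $t>\varepsilon^{-3}$. Take
$$p=\big\lceil\min\{\Lambda/2,\varepsilon^{-1/2}\}\big\rceil,\qquad k=m=\Big\lceil\Big(\frac K{p^2\varepsilon}\Big)^{2/3}\Big\rceil.$$
The first and third conditions hold by construction. Since $p^2\varepsilon\le4\le K$, rounding at most doubles $k$, and
$$pk\le2K^{2/3}\varepsilon^{-2/3}p^{-1/3}\le C\Psi.$$
The first inequality also gives $kp\varepsilon\le1$. Finally, $p2^p\le4^p\le4e^\Lambda\le16t\varepsilon^3$, so
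$$2p2^pk^2/\varepsilon\le128K^{4/3}t\varepsilon^{2/3}\le t.$$

If $\varepsilon>\varepsilon_0$, replace each sample by a fair sign with probability $1-\varepsilon_0/\varepsilon$. This costs no states and reduces the bias to $\varepsilon_0$. After enlarging $C$, the learner for $(\varepsilon_0,t)$ applies. It has $O(1)$ states, while $\Psi\ge1$. ∎

### Proof of Proposition 4

Proposition 4 asserts that the skip automaton succeeds at a suitable time. Its hypotheses give $p\varepsilon\le1$ and $p\ge16$.

Put $a_\pm=((1\pm\varepsilon)/2)^p$. Under bias $\pm\varepsilon$, the times between completed discards are independent copies of $1+pG$, where $G$ is geometric with parameter $a_\pm$. Their mean is $\mu_\pm=1+p/a_\pm$, and their variance is at most $\mu_\pm^2$. Moreover,
$$1-\frac{\mu_+}{\mu_-}\ge\frac12\Big(1-\frac{a_-}{a_+}\Big)\ge\frac{1-e^{-2p\varepsilon}}2\ge\frac{p\varepsilon}3.$$

Write $J_\pm=t/\mu_\pm$, and let $t$ be the least integer with $J_+-J_-\ge p/4$. Then $J_+-J_-\le p/4+1\le p/2$, and therefore $J_\pm\le3/(2\varepsilon)$. Apply Lemma 11 with $h=\mu_\pm$, $a=0$, $r=p/8$ and $\sigma^2=3\mu_\pm^2/\varepsilon$. The number $J(t)$ of completed discards satisfies
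$$\Pr\big(|J(t)-J_\pm|\ge p/8\big)\le\frac{1536}{\varepsilon p^2}\le\frac13.$$

The open intervals of radius $p/8$ around $J_+$ and $J_-$ are disjoint modulo $p$. Let $o$ be the number of samples read in the current block, with $o=0$ in the discard state. Then $J(t)\equiv t-o\pmod p$. The decision rule answers "$+$" exactly when $t-o$ lies in the interval around $J_+$ modulo $p$. ∎

### Proof of Theorem 5

Theorem 5 asserts that the clocked learner succeeds under (4). The sensor stores its position, the position in the block, and one of three flags (all plus, all minus, mixed). The total number of states is at most
$$3p(2k-1)+p+mp+1\le7pk.$$

*The sensor.* By the gambler's ruin formula, under bias $\pm\varepsilon$ the walk exits at $+k$ with probability $(1\pm\gamma)/2$, where
$$\gamma=\tanh(kp\operatorname{artanh}\varepsilon)\ge kp\varepsilon/2.$$
By symmetry, its duration has the same law under both hypotheses.

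A block causes a move with probability at least $2^{1-p}$. Under positive bias, each move increases $(y+k)^2$ by at least one in expectation, where $y$ is the position. The expected number of moves from any position is therefore at most $4k^2$. So the expected remaining duration from any block boundary is at most $D_0=2p2^pk^2$. By the Markov property, the duration has second moment at most $2D_0^2$.

Choose
$$D=\frac{2t\gamma}{pm}.$$
Condition (4) gives $D\ge tk\varepsilon/m\ge D_0\ge p\sqrt m$, so all the geometric waits are well defined. The sensor and delay together have mean duration $e_\pm\le2D$ and second moment at most $8D^2$. Also $e_--e_+=\gamma D$. The mean cycle length is
$$\mu_\pm=\sqrt m\,D+e_\pm+1\in[\sqrt m\,D,\ 4\sqrt m\,D].$$

*The count.* Regard the discarded sample as part of the last clock wait. Let $S_j$ be the time at which the $j$th clock wait ends, counting across cycles. Then
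$$\mathbb ES_j=\frac{jD}{\sqrt m}+\Big\lceil\frac jm\Big\rceil e_\pm+\Big\lfloor\frac jm\Big\rfloor.$$
Each clock wait has variance at most $D^2/m$. The clock waits and the sensor-and-delay stages are mutually independent. Hence
$$|\mathbb ES_j-j\mu_\pm/m|\le2D,\qquad \operatorname{Var}S_j\le9D^2\lceil j/m\rceil.$$

Put $J_\pm=mt/\mu_\pm$ and $r=pm/64$. Since
$$J_+-J_-=\frac{mt\gamma D}{\mu_+\mu_-}\in\Big[\frac{pm}{32},\frac{pm}2\Big],$$
the open intervals of radius $r$ around $J_\pm$ are disjoint modulo $pm$.

We apply Lemma 11 with $h=\mu_\pm/m\ge D/\sqrt m$ and $a=2D$. The second and third conditions of (4) give $p\sqrt m\ge K$. Thus $r\ge4$ and $rh\ge p\sqrt m\,D/64\ge8D$, which yields $h+a\le rh/2$. For $j\le J_\pm+r+1$,
$$\Big\lceil\frac jm\Big\rceil\le\frac{p\sqrt m}{2\gamma}+\frac p{64}+2\le\frac{p\sqrt m}\gamma.$$
Consequently,
$$\Pr\big(|J(t)-J_\pm|\ge r\big)\le\frac{72\cdot64^2}{\gamma p\sqrt m}\le\frac{144\cdot64^2}K<\frac13.$$

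*The decision.* Write $J(t)=qm+j$ with $0\le j<m$. The current stage determines $j$. Let $o$ be the position in the current block, with $o=0$ in the discard state. Each completed cycle has length congruent to one modulo $p$, so $q\equiv t-o\pmod p$. The final state thus determines $J(t)$ modulo $pm$. Answer "$+$" exactly when this residue lies in the interval around $J_+$. ∎

### Proof of Proposition 6

Proposition 6 bounds the derivative of $f(\theta)=x(P+\theta\Delta)^tw$ at zero. Run the chain $P$ from $x$, and put $x_s=xP^s$ and $u_s=P^{t-s}w$. Then $Y_s=u_s(X_s)$ is a martingale in $[0,1]$. Define
$$e_{s,i}=\sum_jP_{ij}|u_{s+1}(j)-u_s(i)|.$$
All sums below are over $0\le s<t$ and all states $i$. Assumption 1 gives
$$|f'(0)|=\Big|\sum x_s(i)(\Delta u_{s+1})_i\Big|\le\sum x_s(i)e_{s,i}.$$

Orthogonality of martingale increments gives $\sum x_s(i)e_{s,i}^2\le\operatorname{Var}Y_t\le1/4$. The bound $\sqrt t/2$ follows by Cauchy–Schwarz.

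Let $(X',Y')$ be an independent copy. Given $X_s$ and $X'_s$, the expected increment of $|Y_s-Y'_s|$ is nonnegative by Jensen's inequality. When $X_s=X'_s=i$, it is at least $e_{s,i}$, again by Jensen's inequality. Hence
$$\sum x_s(i)^2e_{s,i}\le\mathbb E|Y_t-Y'_t|\le1/2.$$
Cauchy–Schwarz applied to these two estimates gives $\sum(x_s(i)e_{s,i})^{3/2}\le8^{-1/2}$. There are $nt$ terms, so Hölder's inequality gives $\sum x_s(i)e_{s,i}\le(nt)^{1/3}/2$. ∎

### Proof of Theorem 7

Theorem 7 bounds $|f'(0)|$ at long horizons. We deduce it from Proposition 10, whose proof below does not use it. Put
$$\rho=\frac t{t+1},\qquad \kappa=\frac1{n(t+2)},\qquad R(z)=(I-zP)^{-1}.$$

*Step 1: an irreducible extension.* Add a state $0$ and define, for $1\le i,j\le n$,
$$\tilde P_{ij}=\rho P_{ij},\qquad \tilde P_{i0}=1-\rho,\qquad \tilde P_{0j}=1/n.$$
This chain is irreducible. Its stationary law has $\pi_0=1/(t+2)$ and $\pi_j=\kappa\sum_iR(\rho)_{ij}$. Extend vectors in $\mathbb C^n$ by zero at the new state. For $|z|\le\rho$ we have $|R(z)_{ij}|\le R(\rho)_{ij}$, and so
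$$\sum_i|(R(z)v)_i|\le\|v\|_\pi/\kappa.\tag{5}$$

Let $z=\rho\xi$ with $|\xi|=1$, let $v\ne0$, and set $u=R(z)v$. The vector $\tilde v=u-\xi\tilde Pu$ equals $v$ on the original states and $-\xi n^{-1}\sum_iu_i$ at state $0$. By (5),
$$\|v\|_\pi\le\|\tilde v\|_\pi\le2\|v\|_\pi,\qquad \|u\|_\infty\le\|v\|_\pi/\kappa.$$
Since $\Delta$ has zero row sums and $\rho|\Delta_{ij}|\le\tilde P_{ij}$,
$$|z(\Delta u)_i|\le\sum_j\tilde P_{ij}|u_j-(\tilde Pu)_i|.$$
Proposition 10 for $\tilde P$ therefore gives
$$\|z\Delta R(z)v\|_\pi\le G\|v\|_\pi,\qquad G=Cn^{3/2}\sqrt{\min\{n,\log(nt)\}}\ge1.\tag{6}$$
By the maximum principle, (6) holds on the whole disk $|z|\le\rho$.

*Step 2: complex perturbations.* Let $\theta\in\mathbb C$ satisfy $|\theta|\le r:=1/(2G)$. For $|z|\le\rho$, inequality (6) shows that
$$(I-z(P+\theta\Delta))^{-1}=R(z)\,(I-\theta z\Delta R(z))^{-1}$$
exists, and that the last factor has operator norm at most two for $\|\cdot\|_\pi$. Define
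$$g(z)=x(I-z(P+\theta\Delta))^{-1}w.$$
This rational function has degree at most $n$ and no pole in the disk. By (5), $|g|\le2/\kappa$ there. Its $t$th Taylor coefficient is $f(\theta)$. Spijker's lemma and $\rho^{-t}\le e$ give
$$|f(\theta)|=\frac1{2\pi t}\Big|\oint_{|z|=\rho}g'(z)z^{-t}\,dz\Big|\le\frac{2en}{t\kappa}\le6en^2.$$

*Step 3: real perturbations.* Let $q$ be the Taylor polynomial of $f$ at zero of degree $d=\lceil\log_2(6en^2)\rceil$. Cauchy's estimates give $|f-q|\le6en^22^{-d}\le1$ on $[-r/2,r/2]$. On this interval $P+\theta\Delta$ is stochastic, so $|f|\le1$ and $|q|\le2$. Bernstein's inequality yields
$$|f'(0)|=|q'(0)|\le4d/r=8dG.\qquad∎$$

### Proof of Corollary 8

Corollary 8 is the integrated form of Theorem 7. Put $\Delta=(P'-P)/\varepsilon$, integrate (2) over $0\le\theta\le\varepsilon$, and take the supremum over $w\in[0,1]^n$.

For sharpness, take the skip automaton of Proposition 4, which has $n=\Theta(\varepsilon^{-1/2})$ states. Its matrices satisfy $|P_\varepsilon-P_{-\varepsilon}|\le4\varepsilon P_{-\varepsilon}$ entrywise, while the two laws at time $t$ are at total variation distance at least $1/3$. ∎

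### Proof of Lemma 9

Lemma 9 compares the mean absolute phase error with the modulus of the mean error. Write $\xi=e^{2\pi\mathrm i\alpha}$. Dirichlet's theorem gives coprime $a,p$ with
$$\alpha=a/p+\eta,\qquad 1\le p\le8n,\qquad |\eta|\le\frac1{8np}.$$
Conjugating $\xi$ if necessary, assume $\eta\ge0$. Set
$$L=\frac1{2p\eta}\ge4n,\qquad b=\lceil p/2\rceil\le4n,$$
with $L=\infty$ if $\eta=0$. Recall that $|1-e^{2\pi\mathrm iy}|\ge4\operatorname{dist}(y,\mathbb Z)$. For integers $0\le s\le L$, this gives two facts:

- **(a)** If $p\nmid s$, then $\operatorname{dist}(s\alpha,\mathbb Z)\ge1/(2p)$ and $|1-\xi^s|\ge2/p$.
- **(b)** If $p\mid s$, then $\operatorname{Im}\xi^s\ge0$ and $|1-\xi^s|\ge4\eta s$.

Start the chain at $i$. Put $Y=\xi^\tau$, $F=\mathbb EY$ and $\beta=|1-F|$. Then
$$\mathbb E|Y-F|^2\le\mathbb E|Y-1|^2=2\operatorname{Re}(1-F)\le2\beta.\tag{7}$$

*Step 1: long excursions are rare.* We claim that
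$$\Pr(\tau>L)\le700\,pn\beta.\tag{8}$$
We may assume $L<\infty$. Let $H=\lfloor L\rfloor$, so that $H\ge4n$ and $\eta H\ge2/(5p)$.

Consider the martingale $Z_s=\mathbb E[Y\mid X_0,\dots,X_s]$. By the Markov property, for $1\le s<\tau$ it equals $\xi^s$ times a fixed function of $X_s$. Doob's inequality and (7) give
$$\Pr\Big(\sup_s|Z_s-1|>\frac1{4p}\Big)\le32p^2\beta\le256\,pn\beta.\tag{9}$$

Let $\mathcal A$ be the event that $\tau>L$ and $\sup_s|Z_s-1|\le1/(4p)$. On $\mathcal A$, suppose that $X_s=X_{s'}$ with $1\le s<s'\le H$. Then $Z_{s'}=\xi^{s'-s}Z_s$ and $|Z_s|\ge3/4$, so $|1-\xi^{s'-s}|\le2/(3p)$. Facts (a) and (b) imply
$$p\mid s'-s,\qquad |Z_{s'}-Z_s|\ge3\eta(s'-s).\tag{10}$$

For each state visited during $1,\dots,H$, call the integer interval from its first to its last visit in that period its *span*. The length of a span is the difference of its endpoints. Call a span *long* if its length is at least $pH/(4n)$, which is at least one.

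By (10), a state whose span is not long is visited at most $1+H/(4n)$ times. Such states account for at most $n+H/4\le H/2$ time steps. The long spans therefore cover at least $H/2$ integers.

Take a minimal subfamily of long spans with the same union, ordered by left endpoint. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. One of these two families covers at least $H/4$ integers, and hence has total length at least $H/8$. By (10), the displacement of $Z$ across each of its spans is at least $3/(10n)$, and these displacements sum to at least $3/(20p)$.

We now use the stopping times familiar from martingale variation inequalities (Lépingle, 1976). Put $\lambda=1/(16n)$, $\sigma_0=0$, and
$$\sigma_{j+1}=\inf\{s>\sigma_j:|Z_s-Z_{\sigma_j}|\ge\lambda\},\qquad V=\sum_{j:\,\sigma_{j+1}<\infty}|Z_{\sigma_{j+1}}-Z_{\sigma_j}|.$$
Each summand is at least $\lambda$. Orthogonality of stopped increments and (7) give
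$$\mathbb EV\le\lambda^{-1}\mathbb E|Y-F|^2\le32n\beta.$$

The last recorded value $Z_{\sigma_j}$ is always within $\lambda$ of $Z_s$. A span with displacement $\delta\ge4\lambda$ thus contributes at least $\delta-2\lambda\ge\delta/2$ to $V$. All the selected spans qualify, so $V\ge3/(40p)$ on $\mathcal A$. Markov's inequality gives $\Pr(\mathcal A)\le427\,pn\beta$. Adding (9) proves (8).

*Step 2: one excursion.* Let $\delta=1/(2\sqrt{pn})$, which is less than $2/p$ because $p\le8n$. If $\tau\le L$ and $|1-Y|<\delta$, then (a) and (b) give $\operatorname{Im}Y\ge0$. In all cases, therefore, the negative part of $\operatorname{Im}Y$ satisfies
$$(\operatorname{Im}Y)_-\le|1-Y|^2/\delta+\delta\,\mathbf 1\{\tau>L\}.$$
By (7) and (8), its expectation is at most $354\sqrt{pn}\,\beta$. Also
$$|1-Y|\le(1-\operatorname{Re}Y)+\operatorname{Im}Y+2(\operatorname{Im}Y)_-.$$
The first two terms each have expectation at most $\beta$. Hence
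$$\mathbb E|1-\xi^\tau|\le710\sqrt{pn}\,\beta.\tag{11}$$

*Step 3: all excursions that start before time $b$.* Let $0=T_0<T_1<\cdots$ be the visits to $i$. Put $\nu=\min\{j:T_j\ge b\}$ and $N=\mathbb E\nu$. Then $\nu\le b$ is a stopping time for the independent excursions, and $T=T_\nu$.

If $N\le2$, the triangle inequality, Wald's identity and (11) give $\mathbb E|1-\xi^T|\le1420\sqrt{pn}\,\beta$. If $\beta\ge1/(4p)$, then $\mathbb E|1-\xi^T|\le2\le8p\beta$.

It remains to treat $N>2$ and $\beta<1/(4p)$. Let $W=\max_{j\le\nu}|1-\xi^{T_j}|$, and decompose
$$\xi^{T_j}-\xi^{T_{j-1}}=\xi^{T_{j-1}}\big(\xi^{T_j-T_{j-1}}-F\big)+\xi^{T_{j-1}}(F-1).$$
The first term is a martingale difference with conditional second moment at most $2\beta$. The second has modulus $\beta$. Doob's $L^2$ inequality gives
$$\mathbb EW\le2\sqrt{2\beta N}+\beta N.\tag{12}$$

The differences between $T_0,\dots,T_{\nu-1}$ are smaller than both $p$ and $L$. By (a), the points $T_0\alpha,\dots,T_{\nu-1}\alpha$ are pairwise at distance at least $1/(2p)$ modulo one. One of them is at distance at least $(\nu-1)/(4p)$ from zero, so $W\ge(\nu-1)/p$. Taking expectations in this inequality gives
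$$\frac N{2p}\le2\sqrt{2\beta N}+\frac N{4p},$$
that is, $\sqrt N\le8p\sqrt{2\beta}$. Substituting into (12) and using $N\le p$ gives $\mathbb E|1-\xi^T|\le33p\beta$.

Since $p\le2b$ and $p\le8n$, each of the three bounds is at most $C\sqrt{bn}\,\beta$. ∎

### Proof of Proposition 10

Proposition 10 bounds $\ell=\sum_{i,j}\pi_iP_{ij}|u_j-(Pu)_i|$ in terms of $v=u-\xi Pu$. Define
$$M_s=\xi^su(X_s)-u(X_0)+\sum_{r<s}\xi^rv(X_r).$$
Its increments are $\xi^s\big(u(X_s)-(Pu)(X_{s-1})\big)$. It is therefore a martingale with increments bounded by $2\|u\|_\infty$. Under the stationary law, every increment has mean modulus $\ell$.

Take $b$ from Lemma 9. Fix a state $i$, with $\tau$ and $T$ as in that lemma. The cycle formula for the stationary law gives
$$\mathbb E_i\sum_{r<\tau}|v(X_r)|=\|v\|_\pi/\pi_i.$$
Both $\tau$ and $T$ have finite mean, so optional stopping applies. The identity $\mathbb E_iM_\tau=0$ yields
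$$|u_i|\,|1-\mathbb E_i\xi^\tau|\le\|v\|_\pi/\pi_i.$$
The time $T\ge b$ comprises at most $b$ excursions. Jensen's inequality and Lemma 9 then give
$$\mathbb E_i|M_b|\le\mathbb E_i|M_T|\le|u_i|\,\mathbb E_i|1-\xi^T|+\frac{b\|v\|_\pi}{\pi_i}\le\frac{C_1\sqrt{bn}\,\|v\|_\pi}{\pi_i},$$
where $C_1\ge4$ is absolute and we used $b\le2\sqrt{bn}$. Multiplying by $\pi_i$ and summing over $i$, we obtain
$$\mathbb E_\pi|M_b|\le B:=C_1n\sqrt{bn}\,\|v\|_\pi.$$

This proves the first of the two bounds, since
$$\ell=\mathbb E_\pi|M_1|\le B\le2C_1n^2\|v\|_\pi.$$

For the second, note that $|M_b|\le2b\|u\|_\infty$ and $B\ge2b\|v\|_\pi$. Applying Lemma 12 to the real and imaginary parts of $M$ gives
$$b\ell\le2B\sqrt{6b\log\big(1+\|u\|_\infty/\|v\|_\pi\big)}.$$
Dividing by $b$ leaves
$$\ell\le2\sqrt6\,C_1n^{3/2}\sqrt{\log\big(1+\|u\|_\infty/\|v\|_\pi\big)}\ \|v\|_\pi.\qquad∎$$

## Appendix B. An Extension

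**General hypotheses.** The lower bound of Theorem 2 holds for testing any two laws $\mu_+,\mu_-$ whose likelihood ratio lies between $\frac{1-\varepsilon}{1+\varepsilon}$ and $\frac{1+\varepsilon}{1-\varepsilon}$. Under this condition,
$$\nu_\pm=\frac{\mu_++\mu_-}2\pm\frac{\mu_+-\mu_-}{2\varepsilon}$$
are probability laws, and $\mu_\pm=\frac{1\pm\varepsilon}2\nu_++\frac{1\mp\varepsilon}2\nu_-$. A learner for the coin can draw from $\nu_+$ or $\nu_-$ according to the sign it reads, and pass the result to a learner for $\mu_\pm$. This simulation uses no additional states or samples.
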